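\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{deff}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newcommand{\carre}{\hfill $\blacksquare$}
\newcommand{\im}{\mathrm{i}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Do}{\Delta^{\circ}}

\begin{document}

\title{Stabilizing Networks of Known Dynamical Nodes under Arbitrarily Strong Unknown Couplings: Zero Forcing and Modal Circulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article considers a directed network of known linear time-invariant (LTI) nodes, each of any order and with any sensors and actuators. Every edge carries an unknown, unstructured coupling block. We determine when, for every bound $R$ on the couplings, one finite-dimensional LTI controller stabilizes all networks within the bound. When the couplings are arbitrary stable LTI systems, two conditions are together necessary and sufficient. First, for each mode in the closed right half-plane, the nodes that can block this mode must form a zero forcing set. Second, the graph must carry no \emph{modal circulation}, a frequency-dependent flow whose node throughputs are combinations of the Poisson kernels of the unblocked modes. Under an assumption on imaginary modes, the same criterion is exact for constant real couplings. Whenever the criterion holds, local controllers suffice, and the least controller order is either bounded or of exact order $\log R$. One further zero forcing test separates these two cases. For scalar-port nodes with one simple real unblocked mode each, we also obtain a convex formula for the supremal bound that local controllers can tolerate against dynamic couplings. The criterion depends on the distances between modes. In a three-node family whose members are all controllable, with unstable modes $1/r$, $1$ and $r>1$, every bound can be tolerated if and only if $r>\sqrt{2+\sqrt5}$.
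\end{abstract}

\section{Introduction}

In many networks, the subsystems are well modeled and the interconnection graph is known, while the strengths of the interconnections are not. Strong structural analysis looks for properties that hold whatever these strengths are. For networks with dynamical nodes, Mousavi, Kouvelas, and Johansson \cite{mkj} made this analysis modal. Given $\Delta\subseteq\mathbb{C}$, they proved that all eigenvalues in $\Delta$ are controllable if the control nodes form a zero forcing set of a graph that depends on $\Delta$. For the closed right half-plane, this shows that every network in the family is stabilizable. They also observed that splitting the set of modes into pieces, each with its own graph, can make the test less conservative.

Such a test provides a controller for each member of the family. A designer who does not know the couplings needs one controller for all of them, at least within a given bound. It is then natural to ask whether forcing arguments that are valid for different modes can be combined in a single LTI controller.

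We answer this question for networks of known nodes in which the block on each edge is completely unknown. These are the dotted edges of \cite{mkj}, the only kind that joins distinct vehicles in the platoon example of that paper. In contrast to \cite{mkj}, a control node need not be fully actuated or fully measured. Such a node may be able to stop the propagation of all but finitely many unstable modes. We show that a common forcing set for all modes is more than is needed, while a separate forcing set for each mode is not enough. The missing condition is the absence of a certain circulation on the graph. It expresses a waterbed effect that belongs to the network as a whole.

\subsection{Literature Review}

Strong structural controllability originates in \cite{mayeda} and was related to zero forcing in \cite{monshizadeh,jia}; see \cite{survey} for a recent account. Networks with structured dynamical nodes are treated in \cite{mkj,scalable,mimo}. These works concern the controllability of each member of a family. For the graphs considered here, zero forcing sets are feedback vertex sets, whose role in networks of decaying nodes was identified in \cite{fiedler}.

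Stabilization under interconnections of any prescribed strength is a classical topic in decentralized control. Structural and geometric sufficient conditions, based on high-gain feedback, are given in \cite{ikeda,sezer,wi}, and related results for uncertain plants appear in \cite{ww}. These are the closest predecessors of our work, and the bounded-order construction in Theorem~\ref{thm:order}(a) uses their idea of making node gains small. For a class of single-input interval systems, Wei \cite{wei} characterized the structures that a static gain can stabilize for all bounds.

Robust synthesis has exact solutions for one uncertain gain \cite{kt} and for rank-one uncertainty \cite{rm}. With many independent blocks, our problem is an instance of structured singular value synthesis \cite{doyle,bft}. We are not aware of an earlier necessary and sufficient condition for an unbounded margin that covers arbitrary nodes on an arbitrary graph.

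Several known tools are used below. They are the Poisson integral constraints of feedback design \cite{fl,bd}, frequency-dependent scalings \cite{doyle}, the cyclic small-gain argument \cite{drw}, a comparison between cycle products and principal minors in the spirit of \cite{rump}, and the classical integral estimate for analytic functions of bounded argument \cite{duren}.

\subsection{Main Contributions}

Throughout, the nodes are known, the coupling blocks are unstructured, and controllers are finite-dimensional and LTI.

\begin{enumerate}
\item We prove that stable dynamic couplings of every prescribed size can be tolerated if and only if a zero forcing condition holds at each mode and there is no modal circulation (Theorem~\ref{thm:main}). A centralized controller can achieve this only if local controllers can. Under Assumption (A) on imaginary modes, restricting the couplings to real constants does not change the answer.
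\item When these conditions hold, we find the growth of the least controller order (Theorem~\ref{thm:order}). It is bounded if the nodes that block the entire open right half-plane form a zero forcing set, and it is $\Theta(\log R)$ otherwise.
\item For scalar-port nodes with one simple real unblocked mode each, we compute the optimal margin of local controllers against dynamic couplings (Theorem~\ref{thm:margin}).
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:prelim} gives the model and states the problems. Section~\ref{sec:circ} introduces the two graph conditions. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\Delta=\{s\in\mathbb{C}\mid\Re s\ge0\}$, and let $\Do$ be its interior. The imaginary unit is $\im$. We write $\|\cdot\|$ for the spectral norm, $\varrho(\cdot)$ for the spectral radius, $\deg$ for the McMillan degree, and $\log^+=\max(\log,0)$. The letter $C$, without a subscript, denotes positive constants that may change from line to line. They may depend on the network and on a fixed choice of modes and weights, but never on the coupling bound or the controller.

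\subsection{Definitions}

\emph{Graphs:} $G=(V,E)$ is a directed graph on $V=\{1,\ldots,n\}$, possibly with loops. A cycle is a simple directed cycle, and a loop is a cycle of length one. We identify a cycle $\gamma$ with its node set.

\emph{Stable rational functions:} $\St$ is the ring of proper real rational functions without poles in $\Delta$. It is a principal ideal domain, in which divisibility is determined by the zeros in $\Delta\cup\{\infty\}$ and their multiplicities \cite{vidyasagar}. A \emph{unit} is an element with no such zeros. The supremum norm on the imaginary axis is $\|\cdot\|_\infty$. Real polynomials in $\zeta=(s-1)/(s+1)$ belong to $\St$.

\emph{Poisson kernels:} For $\lambda=a+\im b\in\Do$, let
\[
P_\lambda(\omega)=\frac{a}{2\pi}\left(\frac1{a^2+(\omega-b)^2}+\frac1{a^2+(\omega+b)^2}\right).
\]
This is an even probability density. All integrals are over $\omega\in\mathbb{R}$, and functions on $[0,\infty]$ are extended evenly. For nonzero $h\in\St$, put $\langle h\rangle_\lambda=\int P_\lambda(\omega)\log|h(\im\omega)|\,d\omega$. We need three standard facts.

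\begin{itemize}
\item[(P1)] For fixed $\lambda$, the ratio $P_\lambda/P_1$ lies between two positive constants.
\item[(P2)] If the leading Taylor term of $h$ at $\lambda$ is $\alpha(s-\lambda)^k$, then $\langle h\rangle_\lambda\ge\log\big(|\alpha|(2\Re\lambda)^k\big)$. If $h$ is a unit, then $\langle h\rangle_\lambda=\log|h(\lambda)|$.
\item[(P3)] Every continuous real function on $[0,\infty]$ is a uniform limit of functions $\log|W(\im\omega)|$, with $W$ a unit.
\end{itemize}
Fact (P2) is the Poisson--Jensen inequality for $h(s)\big((s+\bar\lambda)/(s-\lambda)\big)^k$. For (P3), approximate the function by a cosine polynomial $\Re\psi(\zeta)$, and then approximate $e^{\psi}$ by its Taylor polynomials on the closed unit disc.

\subsection{LTI Networks}

Node $i$ has control input $u_i$, measurement $y_i$, and coupling ports $w_i$ and $z_i$, all of arbitrary dimensions. The network is
\begin{equation}\label{eq:net}
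\dot x_i=A_ix_i+B_iu_i+F_iw_i,\qquad y_i=C_ix_i,\qquad z_i=L_ix_i,\qquad w_i=\sum_{(j,i)\in E}\Theta_{ij}z_j .
\end{equation}
The node matrices are known, and the blocks $\Theta_{ij}$ are unknown. We collect these blocks in a matrix $\Theta$. A node without actuators has $B_i=0$.

A \emph{controller} is a finite-dimensional proper real LTI system from $(y_1,\ldots,y_n)$ to $(u_1,\ldots,u_n)$. Its \emph{order} is its state dimension. It is \emph{local} if it consists of $n$ separate systems $y_i\mapsto u_i$.

\begin{deff}
A controller is \emph{$R$-robust} if it internally stabilizes (\ref{eq:net}) for all constant real blocks with $\|\Theta_{ij}\|\le R$. It is \emph{dynamically $R$-robust} if it does so for all blocks over $\St$ with $\|\Theta_{ij}\|_\infty\le R$.
\end{deff}

Since $\Theta=0$ is allowed, a robust controller can exist only if each $(A_i,B_i)$ is stabilizable and each $(C_i,A_i)$ is detectable. We assume this from now on. Choose $K_i$ and $K_i'$ such that $A_i+B_iK_i$ and $A_i+K_i'C_i$ are Hurwitz. Let $T_i$ be the map from $w_i$ to $z_i$ under the corresponding observer-based controller, and set
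\[
U_i=L_i(sI-A_i-B_iK_i)^{-1}B_i,\qquad Y_i=C_i(sI-A_i-K_i'C_i)^{-1}F_i .
\]

\begin{pro}[Youla parametrization, see \cite{vidyasagar,zdg}]\label{pro:youla}
The set of closed-loop maps from $w_i$ to $z_i$ produced by the stabilizing controllers of node $i$ is
\[
\mathcal{H}_i=\{T_i+U_iQY_i\mid Q\text{ is a matrix over }\St\}.
\]
The controller with parameter $Q$ can be realized with order at most $\dim x_i+\deg Q$.
\end{pro}

Apply this proposition to the whole uncoupled network, with block diagonal gains. It shows that any controller that stabilizes the uncoupled network, local or not, produces a strictly proper map $H$ from $w$ to $z$ whose diagonal blocks satisfy $H_{ii}\in\mathcal{H}_i$. The coupled network is then stable if and only if $\det(I-\Theta H)$ has no zero in $\Delta$.

\subsection{Blocked Modes}

\begin{deff}
Node $i$ \emph{blocks} $\lambda\in\Do$ if $\mathcal{H}_i$ contains maps that vanish at $\lambda$ to arbitrarily high order. It blocks an imaginary $\lambda$ if some map in $\mathcal{H}_i$ vanishes at $\lambda$. The set of points of $\Do$ that node $i$ does not block is denoted by $Z_i$. The node is \emph{transparent} if $Z_i=\Do$, and \emph{opaque} if $Z_i=\emptyset$.
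\end{deff}

Each $Z_i$ is closed under conjugation. Let $V_0$ be the set of transparent nodes, and let $V_1=V\setminus V_0$.

\begin{lem}\label{lem:node}
The set $Z_i$ is finite for $i\in V_1$. Moreover:
\begin{itemize}
\item[(a)] For $i\in V$ and $\lambda\in Z_i$, there are a row $a$ and a column $b$ over $\St$, with $\|a\|_\infty,\|b\|_\infty\le1$, such that $aHb\ne0$ and $\langle aHb\rangle_\lambda\ge-C$ for all $H\in\mathcal{H}_i$.
\item[(b)] For $i\in V_0$, there is a nonzero $\tau_i\in\St$ such that $\|H(\im\omega)\|\ge|\tau_i(\im\omega)|$ for all $H\in\mathcal{H}_i$ and all $\omega$.
\item[(c)] For $i\in V_1$, there is a nonzero $g_i\in\St$, with zero set $Z_i$ in $\Do$, such that $(1-g_if)H\in\mathcal{H}_i$ for all $H\in\mathcal{H}_i$ and $f\in\St$.
\item[(d)] Each $H\in\mathcal{H}_i$ is produced by a stabilizing controller of order at most $C(1+\deg H)$.
\end{itemize}
\end{lem}

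\textbf{Proof.} Bring $U_i$ and $Y_i$ to Smith form over $\St$. This gives unimodular matrices $X,X'$ and elements $\sigma_{pq},g_{pq}\in\St$ such that
\begin{equation}\label{eq:smith}
H\in\mathcal{H}_i\quad\Longleftrightarrow\quad (XHX')_{pq}\in\sigma_{pq}+g_{pq}\St\ \text{ for all }p,q.
\end{equation}
Here $g_{pq}$ is the product of the $p$-th invariant factor of $U_i$ and the $q$-th of $Y_i$, and is zero beyond their ranks. Up to fixed unimodular factors, a parameter $Q$ for $H$ has entries $((XHX')_{pq}-\sigma_{pq})/g_{pq}$ where $g_{pq}\neq0$, and zeros elsewhere. This proves (d).

Let $Z'$ be the set of $\lambda\in\Do$ at which some $\sigma_{pq}$ vanishes to a lower order than $g_{pq}$, where the zero function has infinite order. At such a point, the leading Taylor term of $(XHX')_{pq}$ is nonzero and independent of $H$. Hence $Z'\subseteq Z_i$. By (P2), suitable multiples of row $p$ of $X$ and column $q$ of $X'$ satisfy (a) for $\lambda\in Z'$.

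Suppose that $g_{pq}=0\ne\sigma_{pq}$ for some $p,q$. Then $Z'=Z_i=\Do$, and (b) holds with a multiple of $\sigma_{pq}$.

Otherwise, let $g_i$ be a least common denominator in $\St$ of the quotients $\sigma_{pq}/g_{pq}$ with $g_{pq}\ne0$, or $g_i=1$ if there are none. Its zero set in $\Do$ is $Z'$, which is therefore finite. Since $g_i\sigma_{pq}\in g_{pq}\St$ for all $p,q$, multiplication by $1-g_if$ preserves (\ref{eq:smith}). If $g_i(\lambda)\neq0$, Hermite interpolation at $\lambda$ and $\bar\lambda$ makes $1-g_if$ vanish there to any order. Thus $Z_i=Z'$, and (c) follows. \carre

The last step also shows that a node in $V_1$ blocks all but finitely many imaginary points. For one implication in Theorem~\ref{thm:main}, we will exclude the nonzero exceptions.

\emph{Assumption (A):} Every node in $V_1$ blocks every nonzero imaginary point.

This holds, for instance, if each $U_i$ and each $Y_i$ has constant rank on the imaginary axis.

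\begin{ex}\label{ex:full}
Let $B_i=C_i=I$. Choose the gains so that $U_i=L_i/(s+1)$ and $Y_i=F_i/(s+1)$. Since $T_i=L_iXF_i$ for some $X$ over $\St$, we have $(1-f/(s+1)^2)T_i\in\mathcal{H}_i$ for every $f\in\St$. Thus a fully actuated and measured node blocks all of $\Delta$. At the other extreme, a stable node without actuators has $\mathcal{H}_i=\{T_i\}$, and it is transparent unless $T_i=0$.
\end{ex}

\begin{ex}\label{ex:node}
For $\lambda_i>0$, consider the node
\begin{equation}\label{eq:node}
\dot\xi_i=\lambda_i\xi_i+z_i+w_i,\qquad \dot z_i=u_i,\qquad y_i=(\xi_i,z_i).
\end{equation}
We may take $U_i=(s-\lambda_i)/(s+1)^2$ and $Y_i=(1,0)^T/(s+1)$, so that $\mathcal{H}_i=T_i+(s-\lambda_i)(s+1)^{-3}\St$. Stability of the map from $w_i$ to $\xi_i$ requires $T_i(\lambda_i)=-1$. Hence this node blocks every point of $\Delta$ except $\lambda_i$.
\end{ex}

\subsection{Problem Formulation}

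\emph{Problem 1:} Characterize the networks that have a robust controller for every bound $R$.

\emph{Problem 2:} Determine how the order of this controller must grow with $R$.

\emph{Problem 3:} If not every bound can be tolerated, find the supremal one.

The next example shows that Problem 1 is not answered by a controllability test.

\begin{ex}\label{ex:tri}
Take three nodes (\ref{eq:node}) with $(\lambda_1,\lambda_2,\lambda_3)=(1/r,1,r)$, where $r>1$. Join every ordered pair of distinct nodes by an edge. Then
\[
\dot\xi=\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3)\,\xi+(I+\Theta)z,\qquad \dot z=u,
\]
and $\Theta$ has zero diagonal. The $\lambda_i$ are distinct, and no row of $I+\Theta$ is zero. By the Popov--Belevitch--Hautus test, the network is controllable for every constant $\Theta$ and every $r>1$. We will see that the answer to Problem 1 nevertheless depends on $r$.
\end{ex}

\section{Coloring Process and Modal Circulations}\label{sec:circ}

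\subsection{Zero Forcing Sets}

Following the conventions of \cite{mkj}, draw all edges of $G$ as dotted arrows. Give each node without a loop in $E$ a solid loop, which records that it is stable once its local feedback loop is closed. In the coloring process, a node with exactly one white out-neighbor turns that neighbor black, provided that the edge to it is solid. An initial black set is a \emph{zero forcing set} (ZFS) if all nodes eventually become black.

In the present graph, a node can only force itself, and it can do so exactly when no edge of $E$ leads from it to a white node. Hence a set is a ZFS if and only if it meets every cycle of $G$. Our first condition applies this test to each mode separately.

\emph{Condition (Z):} For every $\lambda\in\Delta$, the nodes that block $\lambda$ form a ZFS.

If (Z) holds at even one point of $\Do$, then every cycle meets $V_1$.

\subsection{Modal Circulations}

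Let $\mathcal{K}\subseteq\mathbb{R}^{V_1}$ be the convex cone generated by the indicator vectors of the sets $\gamma\cap V_1$, where $\gamma$ ranges over the cycles. Thus $t\in\mathcal{K}$ means that some nonnegative circulation on $G$ has throughput $t_i$ at each $i\in V_1$. The throughputs of transparent nodes are unrestricted.

\begin{deff}
A \emph{modal circulation} is a family of numbers $c_{i\lambda}\ge0$, indexed by $i\in V_1$ and $\lambda\in Z_i$ and not all zero, such that the functions
\begin{equation}\label{eq:t}
t_i(\omega)=\sum_{\lambda\in Z_i}c_{i\lambda}P_\lambda(\omega),\qquad i\in V_1,
\end{equation}
satisfy $t(\omega)\in\mathcal{K}$ for every $\omega\in\mathbb{R}$.
\end{deff}

The routing may change with the frequency, but the weights $c_{i\lambda}$ may not. Since $\mathcal{K}$ is polyhedral, the definition asks that finitely many polynomials in $\omega$, with coefficients linear in $c$, be nonnegative. After normalizing $\sum c_{i\lambda}=1$, this is a finite-dimensional convex feasibility problem. The next lemma describes what happens when it is infeasible.

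\begin{lem}\label{lem:dual}
Suppose that every cycle meets $V_1$ and that there is no modal circulation. Then there are units $W_i$, $i\in V_1$, such that
\[
\prod_{i\in\gamma\cap V_1}|W_i(\im\omega)|\le\tfrac12\quad\text{for all cycles }\gamma\text{ and all }\omega,\qquad |W_i(\lambda)|>1\quad\text{for all }\lambda\in Z_i.
\]
\end{lem}

\textbf{Proof.} If all $Z_i$ with $i\in V_1$ are empty, take $W_i=1/2$. Otherwise, let $\mathcal{U}$ be the set of continuous maps $v:[0,\infty]\to\mathbb{R}^{V_1}$ such that $\sum_{i\in\gamma\cap V_1}v_i<0$ everywhere, for every cycle $\gamma$. It is a convex cone and contains the constant map $-\mathbf{1}$.

We claim that some $v\in\mathcal{U}$ satisfies $\int P_\lambda v_i>0$ for all $i\in V_1$ and $\lambda\in Z_i$. If not, the image of $\mathcal{U}$ under $v\mapsto(\int P_\lambda v_i)_{i,\lambda}$ is a convex cone that misses the open positive orthant. Finite-dimensional separation gives a nonzero $c\ge0$ such that $\int t^Tv\le0$ for all $v\in\mathcal{U}$, with $t$ as in (\ref{eq:t}).

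Let $\nu$ belong to the polar cone of $\mathcal{K}$, and let $f\ge0$ be continuous on $[0,\infty]$. Then $f\nu-\varepsilon\mathbf{1}\in\mathcal{U}$ for every $\varepsilon>0$, so $\int f\,t^T\nu\le0$. As $f$ is arbitrary, $t(\omega)^T\nu\le0$ for all $\omega$. Since $\mathcal{K}$ is closed and convex, $t(\omega)\in\mathcal{K}$. Thus $c$ is a modal circulation, a contradiction.

Scale the map $v$ from the claim so that all its cycle sums are at most $-1$. The result follows by approximating each $v_i$ as in (P3) and applying (P2). \carre

\section{Main Results}\label{sec:main}

\subsection{Stabilization under Arbitrarily Strong Couplings}

We begin with a fact about matrices. For a complex square matrix $\Gamma$, let $m(\Gamma)$ be the largest geometric mean of the moduli of its entries along a cycle of indices. Its principal submatrix on an index set $J$ is denoted by $\Gamma_J$.

\begin{lem}\label{lem:cycle}
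For each $k$, there is a constant $\kappa_k$ such that every $\Gamma\in\mathbb{C}^{k\times k}$ satisfies
\[
\varrho(\Gamma)\le k\,m(\Gamma),\qquad m(\Gamma)\le\kappa_k\max_{J\neq\emptyset}|\det\Gamma_J|^{1/|J|}.
\]
\end{lem}

\textbf{Proof.} If $m(\Gamma)=0$, then $\Gamma$ is nilpotent. Otherwise, assume by homogeneity that $m(\Gamma)=1$. Let $d_p$ be the largest product $|\Gamma_{pp_1}\Gamma_{p_1p_2}\cdots|$ along a walk from $p$, where the empty walk has product one. The maximum exists because deleting a cycle does not decrease the product. We have $|\Gamma_{pq}|d_q\le d_p$. All quantities in the lemma are invariant under diagonal similarity, so we may assume $|\Gamma_{pq}|\le1$ for all $p,q$. This proves the first inequality.

The matrices with $m(\Gamma)=1$ and all $|\Gamma_{pq}|\le1$ form a compact set. For any such matrix, let $J$ be the index set of a shortest cycle with nonzero product. This set carries no other cycle with nonzero product, so $\det\Gamma_J\ne0$. The maximum in the second inequality is therefore continuous and positive on a compact set, and has a positive lower bound. \carre

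The next lemma is the main step toward necessity. Stability for real couplings need not bound the gain of a cycle at each frequency. It does bound this gain in a logarithmic average, even when the controller is centralized.

\begin{lem}\label{lem:real}
Let $H$ be the closed-loop map of an $R$-robust controller, and put
\[
\Psi(\omega)=\max_\gamma\prod_{i\in\gamma}\big(R\|H_{ii}(\im\omega)\|\big),
\]
with $\Psi=0$ if $G$ has no cycle. Then $\int P_1\log^+\Psi\le C$ and $\Psi(0)\le C$. If the controller is dynamically $R$-robust, then $\Psi(\omega)\le C$ for all $\omega$.
\end{lem}

\textbf{Proof.} Fix a cycle $i_1\to\cdots\to i_k\to i_1$, with subscripts taken modulo $k$. For each $p$, choose a coordinate $a_p$ of $w$ and a coordinate $b_p$ of $z$, both belonging to node $i_p$. There are finitely many such choices, and the norm of a block is at most a constant times the largest modulus of its entries. It is therefore enough to prove the bounds for $\Psi_0=\prod_pR|H_{b_pa_p}|$.

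For $\theta\in[-1,1]^k$, let $\Theta$ have the entry $R\theta_p$ in position $(a_p,b_{p-1})$, for each $p$, and zeros elsewhere. This coupling is admissible, and
\[
D(s,\theta):=\det(I-\Theta H(s))=\det\big(I-\mathrm{diag}(\theta)\Gamma(s)\big),\qquad \Gamma_{pq}=R\,H_{b_{p-1}a_q}.
\]
The function $D$ is affine in each $\theta_p$, and its coefficients are the principal minors of $\Gamma$, up to sign. Each coefficient is a signed average of the values of $D$ on $\{\pm1\}^k$, and the constant coefficient is one. Hence
\[
M(\omega)=\max_{\theta\in\{\pm1\}^k}|D(\im\omega,\theta)|\ge1
\]
bounds all principal minors of $\Gamma(\im\omega)$. Since $\Psi_0=\prod_p|\Gamma_{p+1,p}|$, Lemma~\ref{lem:cycle} gives
\begin{equation}\label{eq:psi0}
\Psi_0(\omega)\le(\kappa_kM(\omega))^k .
\end{equation}

By robustness and $H(\infty)=0$, the function $D$ has no zero on the simply connected set $(\Delta\cup\{\infty\})\times[-1,1]^k$. It thus has a continuous logarithm, analytic in $s\in\Do$, with $\log D(s,0)=0$. When one coordinate of $\theta$ is changed, $D$ moves along a segment that avoids the origin, so its argument changes by less than $\pi$. Consequently,
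\[
|\Im\log D(s,\theta)|\le k\pi .
\]
For real $s\ge0$, the logarithm is real and $D>0$. The average of $D(s,\cdot)$ over $\{\pm1\}^k$ is one, so $D(s,\theta)\le2^k$ at these vertices. In particular, $M(0)\le2^k$, which bounds $\Psi_0(0)$.

Let $\epsilon=1/(3k)$. The argument of $D^\epsilon$ lies in $[-\pi/3,\pi/3]$, so $|D|^\epsilon\le2\Re D^\epsilon$. For each vertex $\theta$, the Poisson formula at $s=1$ yields
\[
\int P_1(\omega)|D(\im\omega,\theta)|^\epsilon\,d\omega\le2D(1,\theta)^\epsilon\le4 .
\]
Since $\log M\le M^\epsilon/\epsilon$, we obtain $\int P_1\log M\le12k\,2^k$. Together with (\ref{eq:psi0}), this proves the integral bound.

Finally, let the controller be dynamically $R$-robust, and let $\omega\ne0$. Every complex number of modulus at most one is the value at $\im\omega$ of an element of $\St$ with norm at most one. Indeed, a constant or a scaled first-order all-pass function will do. Thus $D(\im\omega,\theta)\ne0$ on the closed unit polydisc. If $\Gamma_J(\im\omega)$ had an eigenvalue $\mu$ with $|\mu|\ge1$, then taking $\theta_p=1/\mu$ on $J$ and $\theta_p=0$ elsewhere would give a zero. All principal minors therefore have modulus at most one, and Lemma~\ref{lem:cycle} bounds $\Psi_0(\omega)$. \carre

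For sufficiency, we use the following small-gain test. Given a local controller with closed-loop maps $H_i\in\mathcal{H}_i$, let $N(\omega)$ be the $n\times n$ matrix with entries $N_{ij}=R\|H_i(\im\omega)\|$ for $(j,i)\in E$, and zeros elsewhere. The controller is dynamically $R$-robust if
\begin{equation}\label{eq:sg}
\varrho(N(\omega))<1\quad\text{for all }\omega .
\end{equation}
Indeed, $\varrho(H\Theta)\le\varrho(N)$ on the imaginary axis. Hence $\det(I-\alpha H\Theta)$ has no zero there or at infinity for $\alpha\in[0,1]$, and the argument principle excludes zeros in $\Do$.

\begin{lem}\label{lem:build}
Assume (Z). There is a constant $C_0$ with the following property. Let $R\ge1$, and let $\varphi_i\in\St$, $i\in V_1$, be such that $(1-\varphi_i)/g_i$ has no pole in $\Do$ and
\begin{equation}\label{eq:phi}
\prod_{i\in\gamma\cap V_1}|\varphi_i(\im\omega)|\le\frac1{C_0R^n}\quad\text{for all cycles }\gamma\text{ and all }\omega .
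\end{equation}
Then there is a dynamically $R$-robust local controller of order at most $C(1+\sum_i\deg\varphi_i)$.
\end{lem}

\textbf{Proof.} Let $\Xi$ be the finite set of imaginary zeros of the functions $g_i$. For each $i\in V$, fix $H_i^0\in\mathcal{H}_i$ that vanishes at every point of $\Xi$ blocked by $i$. Such a map exists because $\mathcal{H}_i$ is closed under affine combinations with coefficients in $\St$. One can therefore combine maps that vanish at the separate conjugate pairs, using interpolating coefficients. By (Z) and strict properness, the function $\Pi_\gamma=\prod_{i\in\gamma}\|H_i^0\|$ vanishes on $\Xi\cup\{\infty\}$ for every cycle $\gamma$. Choose $C_0>0$ such that $\Pi_\gamma\le C_0(2n)^{-n}/2$ on the imaginary axis for all $\gamma$.

Let $\ell$ bound the multiplicities of the zeros of all $g_i$ on $\Xi\cup\{\infty\}$. For $\delta>0$, define
\[
\eta_\delta(s)=\frac1{(1+\delta s)^\ell}\prod_{\beta\in\Xi}\left(\frac{s-\beta}{s-\beta+\delta}\right)^{\ell},\qquad \varphi_{i,\delta}=1-(1-\varphi_i)\eta_\delta .
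\]
Then $1-\varphi_{i,\delta}\in g_i\St$. By Lemma~\ref{lem:node}(c), the map $H_i=\varphi_{i,\delta}H_i^0$ belongs to $\mathcal{H}_i$ for $i\in V_1$. For $i\in V_0$, put $H_i=H_i^0$.

On the imaginary axis, $|\eta_\delta|\le1$. Moreover, as $\delta\to0$, we have $\eta_\delta\to1$ uniformly outside any neighborhood of $\Xi\cup\{\infty\}$. Since $\Pi_\gamma$ is continuous and vanishes on this set,
\[
\prod_{i\in\gamma}\|H_i\|=\Pi_\gamma\prod_{i\in\gamma\cap V_1}|\varphi_{i,\delta}|\ \longrightarrow\ \Pi_\gamma\prod_{i\in\gamma\cap V_1}|\varphi_i|
\]
uniformly on the whole axis. For small $\delta$, all these products are thus at most $(2nR)^{-n}$. It follows that $m(N(\omega))\le1/(2n)$, and Lemma~\ref{lem:cycle} gives (\ref{eq:sg}). The degrees of $H_i^0$ and $\eta_\delta$ are bounded independently of $R$ and $\delta$, so the order bound follows from Lemma~\ref{lem:node}(d). \carre

We can now solve Problem 1.

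\begin{thm}\label{thm:main}
For a network (\ref{eq:net}) of stabilizable and detectable nodes, the following statements are equivalent.
\begin{itemize}
\item[(i)] For every $R$, there is a dynamically $R$-robust local controller.
\item[(ii)] For every $R$, there is a dynamically $R$-robust controller.
\item[(iii)] Condition (Z) holds, and there is no modal circulation.
\end{itemize}
Under Assumption (A), they are also equivalent to:
\begin{itemize}
\item[(iv)] For every $R$, there is an $R$-robust controller.
\end{itemize}
Without (A), statement (iv) still implies that there is no modal circulation and that (Z) holds on $\Do\cup\{0\}$.
\end{thm}

\textbf{Proof.} Clearly, (i) implies (ii), and (ii) implies (iv). We may assume $R\ge1$ throughout.

\emph{Step 1: (iii) implies (i).} Take the units $W_i$ of Lemma~\ref{lem:dual}. For an integer $k\ge1$, let $p_{i,k}$ be the Hermite interpolation polynomial, in the variable $\zeta$, that agrees with $W_i^{-k}$ at the zeros of $g_i$ in $\Do$, counting multiplicities. Put $p_{i,k}=0$ if there are no such zeros. The data are symmetric under conjugation, so $p_{i,k}$ is real. Its degree is bounded independently of $k$.

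Since $|W_i(\lambda)|>1$ on $Z_i$, the value and each fixed derivative of $W_i^{-k}$ at these points tend to zero as $k\to\infty$. Hence $\|p_{i,k}\|_\infty\le1$ for all large $k$. Set $\varphi_i=W_i^kp_{i,k}$. Then $(1-\varphi_i)/g_i$ has no pole in $\Do$, and every product in (\ref{eq:phi}) is at most $2^{-k}$. Lemma~\ref{lem:build} therefore applies for some $k\le C(1+\log R)$. This proves (i), with a controller of order at most $C(1+\log R)$.

\emph{Step 2: (iv) excludes modal circulations.} Suppose that $c$ is a modal circulation, and consider any $R$-robust controller. Write $\ell_i(\omega)=\log(R\|H_{ii}(\im\omega)\|)$ and
\[
e(\omega)=\log^+\Psi(\omega)+\sum_{i\in V_0}\log^+\frac1{|\tau_i(\im\omega)|}.
\]
By Lemma~\ref{lem:real}, and because the $\tau_i$ are fixed nonzero rational functions, $\int P_1e\le C$. By Lemma~\ref{lem:node}(b), for all but finitely many $\omega$,
\begin{equation}\label{eq:cyc}
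\sum_{i\in\gamma\cap V_1}\ell_i(\omega)\le e(\omega)\quad\text{for every cycle }\gamma .
\end{equation}

Let $V_c$ be the set of nodes $i$ with some $c_{i\lambda}>0$. For fixed $\omega$, write $t(\omega)$ as a combination of indicator vectors of nonempty sets $\gamma\cap V_1$, with weights $x_\gamma>0$. These sets lie in $V_c$, and $\sum_\gamma x_\gamma\le\sum_it_i(\omega)\le CP_1(\omega)$ by (P1). Multiplying (\ref{eq:cyc}) by $x_\gamma$ and summing gives
\[
\sum_{i\in V_c}t_i(\omega)\ell_i(\omega)\le CP_1(\omega)e(\omega).
\]
Lemma~\ref{lem:node}(a) shows that $\int P_\lambda\ell_i\ge\log R-C$ for $\lambda\in Z_i$. Integration therefore yields
\[
\sum_{i,\lambda}c_{i\lambda}(\log R-C)\le C .
\]
This bounds $R$ and contradicts (iv).

\emph{Step 3: necessity of (Z).} Suppose that no node of a cycle $\gamma$ blocks $\lambda$. If $\lambda\in\Do$, then Lemmas~\ref{lem:node}(a) and \ref{lem:real} give
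\[
|\gamma|(\log R-C)\le\sum_{i\in\gamma}\int P_\lambda\ell_i\le\int P_\lambda\log^+\Psi\le C,
\]
contradicting (iv). Now let $\lambda=\im\omega_0$. For $i\in\gamma$, the values $H(\lambda)$ with $H\in\mathcal{H}_i$ form a finite-dimensional real affine space that does not contain zero. It has positive distance from zero, so $\Psi(\omega_0)\ge R^{|\gamma|}/C$. By Lemma~\ref{lem:real}, this contradicts (iv) if $\omega_0=0$, and it contradicts (ii) for any $\omega_0$.

Steps 2 and 3 prove the last assertion of the theorem, and they show that (ii) implies (iii). If (iv) holds, then every cycle meets $V_1$. Under (A), Condition (Z) therefore also holds at the nonzero imaginary points, and (iii) follows. \carre

The controller in Step 1 does not make each node gain small. It lets the nodes have large gains in different frequency ranges, in such a way that every cycle has a small product at every frequency. A modal circulation certifies that this cannot be arranged.

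\begin{ex}\label{ex:threshold}
In Example~\ref{ex:tri}, both (A) and (Z) hold for every $r>1$. The cone $\mathcal{K}$ is described by the triangle inequalities $|t_1-t_3|\le t_2\le t_1+t_3$. Since $P_{1/r}$ and $P_r$ are not proportional, a modal circulation must have $t_2>0$. Put $p=r^2$, $x=\omega^2$, and $f(x)=p(x+1)/(px+1)$. Then $t_1/t_2=af(x)$ and $t_3/t_2=bf(1/x)$ for constants $a,b\ge0$, and we need
\[
|af(x)-bf(1/x)|\le1\le af(x)+bf(1/x)\quad\text{for all }x>0 .
\]
The feasible set is convex and symmetric in $(a,b)$, so we may take $a=b$. As $f$ decreases from $p$ to $1$, the left inequality becomes $a(p-1)\le1$. Moreover,
\[
f(x)+f(1/x)=\frac{p(p+1)(x+1)^2}{(px+1)(x+p)}\ge\frac{4p}{p+1},
\]
with equality at $x=1$. A modal circulation thus exists if and only if $p^2-1\le4p$. By Theorem~\ref{thm:main}, every bound on the couplings, real or dynamic, can be tolerated if and only if
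\[
r>\sqrt{2+\sqrt5}\approx2.058 .
\]
\end{ex}

In two useful cases, testing the modes separately is enough.

\begin{corr}\label{cor}
Statements (i)--(iii) of Theorem~\ref{thm:main} are equivalent to (Z) alone if either
\begin{itemize}
\item[(a)] $G$ is a single directed cycle, or
\item[(b)] the points of $\bigcup_{i\in V_1}Z_i$ are real, and any two distinct ones differ by a factor of at least $4n$.
\end{itemize}
\end{corr}

\textbf{Proof.} Assume (Z), and suppose that $c$ is a modal circulation. In case (a), the functions $t_i$, $i\in V_1$, are all equal. The kernels $P_\lambda$ with $\Im\lambda\ge0$ have disjoint sets of poles and are linearly independent. Hence some $\lambda$ lies in every $Z_i$, contradicting (Z).

In case (b), normalize the largest weight to $c_{i\lambda}=1$. Every cycle contains a node that blocks $\lambda$. Therefore $t_i\le\sum_jt_j$, where $j$ ranges over the at most $n-1$ such nodes. Evaluate this inequality at $\omega=\lambda$. We have $\pi\lambda P_\lambda(\lambda)=1/2$ and $\pi\lambda P_\mu(\lambda)\le\min(\mu/\lambda,\lambda/\mu)$. Thus
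\[
\frac12\le2(n-1)\sum_{k\ge1}(4n)^{-k}=\frac{2(n-1)}{4n-1}<\frac12,
\]
a contradiction. \carre

\subsection{Controller Order and Zero Forcing Sets}

Let $d(R)$ be the least order of an $R$-robust controller. Let $d_{\rm loc}(R)$ be the least order of a dynamically $R$-robust local controller, so that $d(R)\le d_{\rm loc}(R)$.

\begin{thm}\label{thm:order}
Suppose that (Z) holds and that there is no modal circulation.
\begin{itemize}
\item[(a)] If the opaque nodes form a ZFS, then $d_{\rm loc}(R)$ is bounded.
\item[(b)] Otherwise, there are $\alpha,\beta>0$ such that, for all large $R$,
\[
\alpha\log R\le d(R)\le d_{\rm loc}(R)\le\beta\log R,
\]
and the closed-loop map of every $R$-robust controller satisfies $\|H\|_\infty\ge R^{\alpha}$.
\end{itemize}
\end{thm}

\textbf{Proof.} For (a), apply Lemma~\ref{lem:build} with $\varphi_i=0$ at the opaque nodes and $\varphi_i=1$ at the other nodes of $V_1$. The upper bound in (b) was obtained in Step 1 of the proof of Theorem~\ref{thm:main}.

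For the lower bounds, choose a cycle $\gamma$ without opaque nodes, and choose $\lambda_i\in Z_i$ for each $i\in\gamma$. Consider an $R$-robust controller of order $d$. Let $h_i=a_iH_{ii}b_i$ be the scalar functions given by Lemma~\ref{lem:node}(a). They satisfy $\deg h_i\le d+C$ and $\langle h_i\rangle_{\lambda_i}\ge-C$. Lemma~\ref{lem:real} gives
\begin{equation}\label{eq:low}
|\gamma|\log R+\sum_{i\in\gamma}\langle h_i\rangle_1\le C .
\end{equation}

For fixed $\lambda\in\Do$, the integral $\int(P_\lambda-P_1)\log|\im\omega-z|\,d\omega$ is bounded uniformly in $z\in\mathbb{C}$. Indeed, reflecting $z$ in the imaginary axis does not change the integrand. For $\Re z\le0$, the integral equals
\[
\frac12\log\frac{|\lambda-z|\,|\bar\lambda-z|}{|1-z|^2},
\]
which is continuous on this half-plane and tends to zero at infinity. Factoring the numerator and denominator of $h_i$, we conclude that
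\[
\langle h_i\rangle_1\ge\langle h_i\rangle_{\lambda_i}-C\deg h_i\ge-C(d+1).
\]
Then (\ref{eq:low}) gives $\log R\le C(d+1)$.

Finally, let $\Lambda=\log^+\|H\|_\infty$. Since $\Lambda-\log|h_i|\ge0$ on the axis, (P1) gives
\[
\Lambda-\langle h_i\rangle_1\le C(\Lambda-\langle h_i\rangle_{\lambda_i})\le C(\Lambda+1).
\]
Now (\ref{eq:low}) yields $\log R\le C(\Lambda+1)$. \carre

In particular, controllers of a fixed order tolerate only bounded couplings in Example~\ref{ex:tri}, whatever the value of $r$.

\subsection{The Optimal Coupling Margin}

We solve Problem 3 for a class of nodes that includes (\ref{eq:node}). Assume that every node has an in-neighbor. For $t\in\mathbb{R}^n$ with $t\ge0$, define
\[
\Phi(t)=\sup_{y>0}\ \sum_{i=1}^nt_i\log\frac{y_i}{\sum_{(j,i)\in E}y_j}.
\]
This is a functional of Donsker--Varadhan type \cite{dv}. It is convex and lower semicontinuous, it may take the value $+\infty$, and it is at least $-(\log n)\sum_it_i$.

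\begin{thm}\label{thm:margin}
Suppose that every node has an in-neighbor and scalar ports $w_i,z_i$. Suppose also that $\mathcal{H}_i=T_i+g_i\St$, where the only zero of $g_i$ in $\Delta$ is a simple zero $\lambda_i>0$, and $T_i(\lambda_i)\ne0$. Let $R^*\in(0,\infty]$ be the supremum of the $R$ for which a dynamically $R$-robust local controller exists. Then
\begin{equation}\label{eq:margin}
\log R^*=\inf_{c\ge0,\ \sum_ic_i=1}\left\{\int\Phi\big(c_1P_{\lambda_1}(\omega),\ldots,c_nP_{\lambda_n}(\omega)\big)\,d\omega-\sum_{i=1}^nc_i\log|T_i(\lambda_i)|\right\}.
\end{equation}
\end{thm}

\textbf{Proof.} For a given $c$, write $t_i=c_iP_{\lambda_i}$.

Suppose first that a local controller is dynamically $R$-robust. Then $\varrho(N(\omega))<1$ for $\omega\ne0$. Otherwise, we could choose admissible scalar couplings of modulus $R/\varrho(N)$ at $\im\omega$, with phases that cancel those of the $H_i$. This would give $H\Theta=N/\varrho(N)$ at $\im\omega$, a matrix with eigenvalue one.

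The vector $y=(I-N)^{-1}\mathbf{1}$ is therefore positive and satisfies $Ny<y$. Hence
\[
\sum_it_i(\omega)\log(R|H_i(\im\omega)|)\le\Phi(t(\omega)).
\]
Integrating, and using (P2) with $H_i(\lambda_i)=T_i(\lambda_i)$, shows that $\log R$ is at most the right-hand side of (\ref{eq:margin}).

Conversely, let $\log R$ be smaller than the right-hand side. Let $\mathcal{V}$ be the set of $\nu\in\mathbb{R}^n$ for which there is $y>0$ with
\[
e^{\nu_i}\sum_{(j,i)\in E}y_j\le y_i\quad\text{for all }i.
\]
After taking logarithms, these constraints are convex in $(\nu,\log y)$, so $\mathcal{V}$ is convex. Also, $\Phi(t)=\sup_{\nu\in\mathcal{V}}t^T\nu$. Let $\mathcal{U}$ be the set of continuous maps from $[0,\infty]$ to $\mathcal{V}$. We claim that
\begin{equation}\label{eq:swap}
\sup_{v\in\mathcal{U}}\int t^Tv=\int\Phi(t).
\end{equation}
The inequality $\le$ is immediate. For the reverse, take a dense sequence $\nu^1,\nu^2,\ldots$ in $\mathcal{V}$. By monotone convergence, $\int\max_{q\le k}t^T\nu^q$ tends to $\int\Phi(t)$. Since $t$ is rational and even, a maximizing index can be chosen to be even and piecewise constant, with finitely many jumps. Interpolating linearly between the corresponding vectors on short intervals around the jumps gives elements of $\mathcal{U}$ and proves (\ref{eq:swap}).

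There is now a map $v\in\mathcal{U}$ with $\int P_{\lambda_i}v_i>\log(R|T_i(\lambda_i)|)$ for all $i$. Otherwise, separation in $\mathbb{R}^n$ and (\ref{eq:swap}) would give a probability vector $c$ with $\int\Phi(t)\le\sum_ic_i\log(R|T_i(\lambda_i)|)$, contrary to the choice of $R$.

By (P3), applied to $v_i$ minus a small constant, and by (P2), there are units $W_i$ with $|W_i(\im\omega)|<e^{v_i(\omega)}$ on $[0,\infty]$ and $|W_i(\lambda_i)|>R|T_i(\lambda_i)|$. Put $\hat H_i=T_i(\lambda_i)W_i/W_i(\lambda_i)$, so that $R|\hat H_i|<e^{v_i}$. Let $\ell$ bound the relative degrees of the $g_i$, and define
\[
H_i=T_i+(\hat H_i-T_i)(1+\delta s)^{-\ell}\in\mathcal{H}_i .
\]
On the axis, $|H_i|\le|\hat H_i|+|T_i|\,|1-(1+\delta s)^{-\ell}|$. The last term tends to zero uniformly as $\delta\to0$, because $T_i$ is strictly proper. For small $\delta$, we thus have $R|H_i|<e^{v_i}$ everywhere. At each $\omega$, it follows that $N(\omega)y<y$ for some $y>0$, and (\ref{eq:sg}) holds. \carre

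\begin{ex}
Along a cycle, the logarithms in the definition of $\Phi$ have a nonpositive sum, so $\Phi\le0$ on $\mathcal{K}$. In Example~\ref{ex:tri}, we have $|T_i(\lambda_i)|=1$, and taking $y=\mathbf{1}$ gives $\Phi(t)\ge-(\log2)\sum_it_i$. By Example~\ref{ex:threshold} and (\ref{eq:margin}), $1/2\le R^*\le1$ for $1<r\le\sqrt{2+\sqrt5}$. For every larger $r$, the margin is infinite. Thus the margin jumps at the threshold.
\end{ex}

\subsection{Comparison to Existing Results}

In the setting of \cite{mkj}, the control nodes are fully actuated. Suppose that they are also fully measured, and that the other nodes are stable and have nonzero transfer matrices from $w_i$ to $z_i$. By Example~\ref{ex:full}, the control nodes block all of $\Delta$ and the others are transparent. Assumption (A) holds, and no modal circulation exists. Theorem~\ref{thm:main} then says that an $R$-robust controller exists for every $R$ if and only if the control nodes form a ZFS. For these networks, this is the condition under which \cite[Theorem~1]{mkj} shows that each member is stabilizable.

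For general nodes, our results describe the effect of splitting the set of modes, as suggested in \cite{mkj}, on the design of one controller. Under (Z), the unsplit test on $\Do$ characterizes controllers of bounded order. This is the regime in which every cycle contains a node whose gain can be suppressed, as in high-gain designs \cite{wi,ww}. The fully split test (Z) is necessary for dynamic couplings, and it is exact in the cases of Corollary~\ref{cor}, which include the ring topology of the platoon in \cite{mkj}. In general, it is not sufficient, and modal circulations are the only further obstruction.

\section{Conclusions}\label{sec:concl}

We characterized the networks of known LTI nodes for which one LTI controller can tolerate unstructured stable couplings of any prescribed size. The criterion consists of zero forcing at each mode and the absence of a modal circulation. Under Assumption (A), it is also exact for constant real couplings. When the criterion holds but the opaque nodes do not form a zero forcing set, the controller order must grow logarithmically with the bound, and the closed-loop gain must grow at least like a positive power of it. For scalar-port nodes with one simple real unblocked mode, the same duality gives the optimal margin of local controllers against dynamic couplings.

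The results do not cover prescribed zeros or signs inside a coupling block $\Theta_{ij}$, nor nonlinear or time-varying controllers. For constant real couplings without Assumption (A), the exact condition at the finitely many exceptional imaginary modes remains open.

\end{document}
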